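\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\frakT}{\mathfrak{T}}
\newcommand{\hT}{\hat{\mathcal{T}}}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\Kp}{K_{\mathrm{passive}}}
\newcommand{\Ka}{K_{\mathrm{active}}}
\newcommand{\Kl}{K_{\mathrm{loc}}}
\newcommand{\Ks}{K^{\star}}
\newcommand{\kl}{\mathrm{kl}}
\allowdisplaybreaks

\begin{document}
\title{Active-SWAP: The Optimal Error Exponent for Actively Learning Large Homogeneous Ising Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
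\maketitle

\begin{abstract}
We study the recovery of a homogeneous Ising tree with $p$ nodes, maximal degree at most $d$, and edge correlation $\rho=\tanh\lambda$, from a budget of $np$ adaptively chosen scalar samples. Zhang, Tandon, and Tan showed that if $p\ge82d$, active sampling multiplies the error exponent of the Chow--Liu algorithm by at least a factor that ranges from $1$ to $1.4$, depending on $\rho$. They left the converse open. We determine the optimal worst-case exponent as $p/d\to\infty$ with $d\ge3$. It equals
\[
\min\{\lambda\rho-\log\cosh\lambda,\ \lambda\rho(1-\rho)\},
\]
and the minimizing term changes at $\rho\approx0.527$. This is always at least twice the passive exponent, and the ratio is unbounded as $\rho\to1$. The optimum is attained by Active-SWAP, a polynomial-time algorithm that samples in two rounds and does not know or estimate $\rho$. Under the original hypothesis $p\ge82d$, the same algorithm gains a factor of at least $1.65$ for every $\rho\in(0,1)$. Our converse applies to all adaptive algorithms and all sample sizes.
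\end{abstract}

\section{Introduction}
A tree-structured graphical model describes a joint distribution through the pairwise interactions on the edges of a tree. Given i.i.d.\ observations of all the variables, the maximum likelihood tree is a maximum weight spanning tree, as Chow and Liu \cite{CL} discovered. The probability that this tree is wrong decays exponentially in the number of observations, and the rate of decay is called the \emph{error exponent} \cite{TATW,TTZ}.

An \emph{active} learner pays for each variable that it observes, and may use past observations to decide which variables to observe next. Zhang, Tandon, and Tan \cite{ZTT} showed that this freedom helps even for \emph{homogeneous} Ising trees, in which all edges have the same correlation $\rho$. If the number of nodes is at least $82$ times the maximal degree, their algorithm Active-LATHE has an exponent of at least $c_\rho\Kp(\rho)$. Here $\Kp(\rho)$ is the passive exponent, and $c_\rho$ is a step function that rises from $1$ (for $\rho<0.03$) to $1.4$ (for $\rho\ge0.8$). They posed the problem of bounding the active exponent from above. We are not aware of a later improvement of their theorem or of a solution to that problem. This paper gives upper and lower bounds that meet for large trees.

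\subsection{Main Contributions}
Write $\rho=\tanh\lambda$ and define
\begin{equation}\label{eq:Kstar}
I(\rho)\triangleq\lambda\rho-\log\cosh\lambda,\qquad
\Kl(\rho)\triangleq\lambda\rho(1-\rho),\qquad
\Ks(\rho)\triangleq\min\{I(\rho),\Kl(\rho)\}.
\end{equation}
The first quantity is the mutual information across an edge. The second is the divergence between two models that differ by sliding one end of an edge to an adjacent node.
\begin{enumerate}
\item We design an algorithm, Active-SWAP, whose exponent on every tree with $p$ nodes and maximal degree at most $d\le p/82$ satisfies
\[
\Ka(\calT,\rho)\ \ge\ \max\Big\{1.65\,\Kp(\rho),\ \ \Ks(\rho)-C_\rho\sqrt{d/p}\,\log(p/d)\Big\},
\]
where $C_\rho$ depends only on $\rho$ (Theorem~\ref{thm:main}).
\item We prove that every active algorithm has exponent at most $\frac{p}{p-2}\Ks(\rho)$ on some tree of maximal degree at most $3$ (Theorem~\ref{thm:converse}). Hence $\Ks(\rho)$ is the optimal worst-case exponent as $p/d\to\infty$.
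\item We show that a strict gain over passive learning needs no degree assumption once $p\ge7$, whereas attaining $\Ks(\rho)$ does in general need one (Theorem~\ref{thm:all}).
\end{enumerate}

\subsection{Why does Active-SWAP work?}
Consider a pollster who must call the winner in each of many districts. She spends almost all of her budget evenly, and then spends the remainder on the few closest races. Since those races are few, she polls them so heavily that she almost never gets them wrong. In any other district, she errs only if the loser led the first poll by more than the margins of all the repolled races. She does not need to know what a typical margin is, because ranking the races sets the threshold for her.

For trees, a race is a \emph{swap}: a contest between an edge of the Chow--Liu tree and a non-edge that could replace it. Active-SWAP resamples the nodes of the closest swaps. Unlike districts, swaps overlap, and this leads to two ways of failing. A local mistake may win by a typical margin, which has exponent $\Kl(\rho)$. Alternatively, two distant nodes may look adjacent, which has exponent $I(\rho)$. The data then suggest a long cycle, any edge of which could be the false one, and there are too many close races to repoll. Most of our analysis goes into showing that no other failure is more likely than these two.

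\subsection{Related Works}
Tan, Anandkumar, Tong, and Willsky \cite{TATW} characterized the exponent of the Chow--Liu algorithm, and Tandon, Tan, and Zhu \cite{TTZ} evaluated it for homogeneous Ising trees. Active algorithms for general graphs were given by Vats, Nowak, and Baraniuk \cite{VNB} and by Dasarathy, Singh, Balcan, and Park \cite{DSBP}. Scarlett and Cevher \cite{SC} proved sample complexity lower bounds by controlling the information in each observed subset. The work closest to ours is \cite{ZTT}, from which we take the model and the plan of a global phase followed by a local one. Active-LATHE selects nodes by comparing triples with a threshold built from an estimate of $\rho$. Our selection rule and its analysis are different.

Sequential tests attain Kullback--Leibler exponents, as in the work of Chernoff \cite{Che} and of Naghshvar and Javidi \cite{NJ}. Lalitha and Javidi \cite{LJ} approached these exponents with two phases by allowing a rarely used extension of the sample. In our setting the budget is never exceeded, and the extension is paid for by observing fewer nodes. Deferring close decisions is also the principle of erasure and list decoding \cite{For}, and geometric means of several likelihoods, which we use throughout, appear in the analysis of list decoding at low rates \cite{Bli}. Swap margins are standard in ranking spanning trees \cite{Gab} and in matroid bandits \cite{CGL}. Our converse starts from a change of measure familiar in fixed-budget best arm identification; see Komiyama, Tsuchiya, and Honda \cite{KTH} and Degenne \cite{Deg}.

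\subsection{Paper Outline}
Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:alg} gives the algorithm and the theorems, and Section~\ref{sec:num} evaluates the bounds. Section~\ref{sec:overview} derives the theorems from six lemmas. Section~\ref{sec:concl} lists what remains open, and Section~\ref{sec:app} proves the lemmas.

\section{Preliminaries and Problem Statement}\label{sec:prelim}
Logarithms are natural, $[p]=\{1,\dots,p\}$, and $\psi=\log\cosh$. We write $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence, and $\kl(a,b)$ for the divergence between $\pm1$-valued variables with means $a$ and $b$. In particular,
\begin{equation}\label{eq:series}
I(\rho)=\kl(\rho,0)=\sum_{j\ge1}\frac{\rho^{2j}}{2j(2j-1)},\qquad
\lambda\rho=\sum_{j\ge1}\frac{\rho^{2j}}{2j-1},\qquad
\psi(\lambda)=\sum_{j\ge1}\frac{\rho^{2j}}{2j}.
\end{equation}
Trees and paths are identified with their edge sets. The maximal degree of $\calT$ is $\deg\calT$. The set of trees on $[p]$ is $\frakT^p$, and $\frakT^p_d$ consists of those with $\deg\calT\le d$. For a pair $e=\{i,j\}$ we put $X_e=X_iX_j$, and for a set $W$ of pairs we put $X_W=\prod_{e\in W}X_e$.

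\subsection{System Model}
Fix $\rho=\tanh\lambda\in(0,1)$ and let $\theta=(1-\rho)/2$. The homogeneous zero-field Ising model on $\calT\in\frakT^p$ is
\begin{equation}\label{eq:model}
P_\calT(x)=\frac{\exp\big(\lambda\sum_{f\in\calT}x_f\big)}{2^p\cosh^{p-1}\lambda},\qquad x\in\{\pm1\}^p.
\end{equation}
Its marginal on $S\subseteq[p]$ is $P_{\calT,S}$. Under $P_\calT$ the variables $X_f$, $f\in\calT$, are i.i.d.\ with mean $\rho$, and
\begin{equation}\label{eq:mgf}
\bbE_\calT[\exp(sX_f)]=\cosh(\lambda+s)/\cosh\lambda .
\end{equation}
For any pair $e$, the variable $X_e$ is the product of the $X_f$ along the path $\mathrm{Path}_\calT(e)$ that joins the nodes of $e$.

\subsection{Problem Statement}
An active algorithm repeatedly selects a set $S_t\subseteq[p]$, using its past observations and possibly private randomness, and receives a fresh sample from $P_{\calT,S_t}$. It must always satisfy $\sum_t|S_t|\le np$, so its budget is that of $n$ full vector samples. It then outputs a tree $\hT(n)$. The \emph{exponent} of a sequence of events $A(n)$ is
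\[
K(A)\triangleq\liminf_{n\to\infty}-\frac1n\log\bbP_\calT(A(n)),
\]
and the error exponent of the algorithm is $\Ka(\calT,\rho)\triangleq K(\{\hT(n)\ne\calT\})$. As in \cite{ZTT}, we seek guarantees that hold for every tree in a class. The best such guarantee for $\frakT^p_d$ is
\[
K_{\mathrm{opt}}(p,d,\rho)\triangleq\sup_{\text{algorithms}}\ \min_{\calT\in\frakT^p_d}\Ka(\calT,\rho),
\]
where the algorithms may depend on $p$, $d$, and $\rho$. We often omit the argument $\rho$.

\section{Structure Learning Algorithms and Main Results}\label{sec:alg}
\subsection{Passive Structure Learning Algorithm}
Let $\hrho_e(n)$ be the average of $X_e$ over $n$ samples. By \eqref{eq:model}, a maximum likelihood tree is one that maximizes $\sum_{e\in\calU}\hrho_e(n)$ over $\calU\in\frakT^p$. We call it the Chow--Liu tree. Ties are broken by a fixed rule throughout.

\begin{proposition}[Tandon, Tan, and Zhu \cite{TTZ}]
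For every tree with $p\ge3$ nodes, the error exponent of the Chow--Liu tree is
\[
\Kp(\rho)=-\log(1-h),\qquad\text{where } h\triangleq\theta\big(1-\sqrt{1-\rho^2}\big)=\theta\,(1-1/\cosh\lambda).
\]
\end{proposition}

\subsection{Active Structure Learning Algorithm}
\begin{definition}[Swap]
A \emph{swap} of a tree $\calU$ is a pair $(e,f)$ with $e\notin\calU$ and $f\in\mathrm{Path}_\calU(e)$, so that $\calU+e-f$ is a tree. The swap \emph{covers} the three or four nodes in $e\cup f$. A family of swaps covers the nodes that are covered by its members.
\end{definition}
Active-SWAP (Algorithm~\ref{alg}) has two parameters: a fraction $\alpha\in(0,1)$ and an integer $m$ with $6\le m<p$.

\subsubsection{Global learning phase}
This phase spends a fraction $\alpha$ of the budget on full samples and computes their Chow--Liu tree $\hT_0$. It then ranks all $O(p^3)$ swaps of $\hT_0$, including those between distant nodes, and collects up to $m$ nodes from the closest ones.

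\subsubsection{Local refinement phase}
The rest of the budget goes to the collected set $S$. Edges of $\hT_0$ that do not lie inside $S$ are kept. Kruskal's algorithm completes them to a tree, using pairs inside $S$ and the data from both phases. The total cost is at most $n_1p+n_2m\le np$, and the running time is polynomial in $n$ and $p$.

\begin{algorithm}[t]
\caption{Active-SWAP}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $n_1=\lfloor\alpha n\rfloor$ full samples and compute their Chow--Liu tree $\hT_0$.
\STATE List the swaps $(e,f)$ of $\hT_0$ in nondecreasing order of the \emph{margin} $\hrho_f(n_1)-\hrho_e(n_1)\ge0$.
\STATE Take the longest initial segment of the list that covers at most $m$ nodes. Let $S$ be the set of nodes it covers.
\STATE Draw $n_2=\lfloor(n-n_1)p/m\rfloor$ samples of the nodes in $S$.
\STATE Among the trees $\calU$ with $\calU\triangle\hT_0\subseteq\binom S2$, return one that maximizes $\sum_{e\in\calU\cap\binom S2}\hrho_e(n_1+n_2)$.
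\end{algorithmic}
\end{algorithm}

\subsection{The Main Results}
\begin{theorem}[Achievability]\label{thm:main}
Let $d\ge2$ and $p\ge82d$, and run Active-SWAP with
\begin{equation}\label{eq:tuning}
m=\lfloor\sqrt{pd}\rfloor,\qquad \alpha=1-\tfrac16\sqrt{d/p}\,\log(p/d).
\end{equation}
For every $\rho\in(0,1)$ and every $\calT\in\frakT^p_d$,
\begin{enumerate}
\item[(a)] $\Ka(\calT,\rho)\ge1.65\,\Kp(\rho)$;
\item[(b)] $\Ka(\calT,\rho)\ge\Ks(\rho)-C_\rho\sqrt{d/p}\,\log(p/d)$, where $C_\rho<\infty$ depends only on $\rho$.
\end{enumerate}
\end{theorem}
The number $d$ need only be an upper bound on the degree. With $d=\lfloor p/82\rfloor$, part (a) has exactly the hypothesis of \cite[Theorem~1]{ZTT}, and the algorithm uses only $n$ and $p$.

\begin{theorem}[Converse]\label{thm:converse}
Let $p\ge4$, $n\ge1$, and $\rho\in(0,1)$. Every active algorithm, even one that knows $\rho$, satisfies
\[
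\max_{\calT\in\frakT^p_3}\bbP_\calT\big(\hT(n)\ne\calT\big)\ge\frac14\exp\Big(-n\,\frac{p}{p-2}\,\Ks(\rho)\Big).
\]
\end{theorem}

\begin{corollary}
For every $\rho\in(0,1)$, if $d=d(p)\ge3$ and $p/d\to\infty$, then $K_{\mathrm{opt}}(p,d,\rho)\to\Ks(\rho)$.
\end{corollary}
In this limit, neither further rounds of adaptivity nor knowledge of $\rho$ improves on Active-SWAP. The next proposition describes $\Ks$. Its last part is needed in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:K}
(a) There is $\rho_c\in(0,0.6)$, numerically $\rho_c\approx0.527$, such that $\Ks=I$ for $\rho\le\rho_c$ and $\Ks=\Kl$ for $\rho\ge\rho_c$.

(b) The ratio $\Ks/\Kp$ is at least $2$. It tends to $2$ as $\rho\to0$ and is asymptotic to $\log\frac1{1-\rho}$ as $\rho\to1$.

(c) For every $\rho\in(0,1)$, $J\triangleq\psi(\lambda)-\psi(\lambda\rho^2)>\Ks$.
\end{proposition}

Our final result concerns trees of arbitrary degree. Let $g_m\triangleq2\lfloor m/2\rfloor/(\lfloor m/2\rfloor+1)$.

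\begin{theorem}[Unrestricted degree]\label{thm:all}
(a) Let $6\le m<p$ and $g=\min\{g_m,1+\sqrt{1-\rho^2}\}$. For every $\calT\in\frakT^p$, Active-SWAP satisfies
\[
\Ka(\calT,\rho)\ge\min\{\alpha g,\ \alpha+(1-\alpha)p/m\}\,\Kp(\rho).
\]
This exceeds $\Kp(\rho)$ whenever $1/g<\alpha<1$.

(b) For $p\ge4$, $K_{\mathrm{opt}}(p,p-1,\rho)\le\frac p{p-3}\big[I(\rho^2)+\psi(\lambda)-\lambda\rho^3\big]$.
\end{theorem}
At $\rho=1/2$ the bracket is less than $0.107$, while $\Ks>0.130$. So the corollary would be false without a restriction on the degree.

\section{Numerical Comparison}\label{sec:num}
Table~\ref{tab} compares the gains over passive learning. Its entries are evaluations of the formulas above, not simulations. Even at the smallest admissible size, the factor $1.65$ exceeds every value of $c_\rho$. By Theorem~\ref{thm:converse} and Proposition~\ref{prop:K}(b), no factor larger than $2p/(p-2)$ can hold for all $\rho$ and all trees in $\frakT^p_3$.

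\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|c|c|}
\hline
$\rho$ & $\to0$ & $0.1$ & $0.2$ & $0.4$ & $0.6$ & $0.8$ & $0.9$ & $0.99$\\ \hline
$c_\rho$ of \cite{ZTT}, $p\ge82d$ & 1 & 1.03 & 1.08 & 1.19 & 1.29 & 1.40 & 1.40 & 1.40\\ \hline
Theorem~\ref{thm:main}(a), $p\ge82d$ & 1.65 & 1.65 & 1.65 & 1.65 & 1.65 & 1.65 & 1.65 & 1.65\\ \hline
$\Ks/\Kp$, $p/d\to\infty$ & 2 & 2.22 & 2.48 & 3.24 & 4.08 & 4.31 & 4.63 & 6.09\\ \hline
\end{tabular}
\caption{Guaranteed ratios of the active exponent to the passive exponent. The last row is optimal.}\label{tab}
\end{table}

\section{Proof Overview}\label{sec:overview}
\subsection{Preliminaries}
We use the \emph{symmetric exchange property} \cite{Bru}: if $\calU,\calU'$ are trees and $e\in\calU'\setminus\calU$, there is $f\in\calU\setminus\calU'$ such that both $\calU+e-f$ and $\calU'-e+f$ are trees. Indeed, any edge of $\mathrm{Path}_\calU(e)$ that joins the two components of $\calU'-e$ will do. By symmetry, every $f\in\calU\setminus\calU'$ also belongs to such a pair.

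The \emph{path} of a swap $(e,f)$ of $\calU$ is $\mathrm{Path}_\calU(e)$, and its \emph{length} is the number of edges of that path. Its \emph{remainder} is the nonempty set $W=\mathrm{Path}_\calU(e)\setminus\{f\}$. Thus $X_e-X_f=X_f(X_W-1)$, and any two of $e,f,W$ determine the swap. Two swaps are \emph{separated} if they differ in $e$, in $f$, and in $W$.

\begin{definition}[Exponent of a family]
For a family $\calF$ of swaps of $\calU$, let
\begin{equation}\label{eq:Gamma}
\Gamma(\calU,\calF)\triangleq\max_q\,\{-\log\Phi(q)\},\qquad
\Phi(q)\triangleq\bbE_\calU\exp\Big(\lambda\sum_{(e,f)\in\calF}q_{e,f}(X_e-X_f)\Big),
\end{equation}
where $q$ ranges over nonnegative weights with sum at most $1$. Let $\Gamma_m(\calU)$ be the minimum of $\Gamma(\calU,\calF)$ over all families that cover more than $m$ nodes.
\end{definition}
The quantity $\Gamma(\calU,\calF)$ is nonnegative and nondecreasing in $\calF$. To bound it from below, it therefore suffices to find one good subfamily.

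\subsection{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:all}(a)}
The first lemma reduces the analysis of the algorithm to that of $\Gamma_m$.

\begin{lemma}\label{lem:reduce}
For every $\calT\in\frakT^p$, Active-SWAP satisfies
\begin{equation}\label{eq:reduce}
\Ka(\calT,\rho)\ge\min\Big\{\Big[\alpha+(1-\alpha)\frac pm\Big]\Kp,\ \ \min_{\calU\in\frakT^p}\max\big\{\alpha\Gamma_m(\calU),\,K(\{\hT_0=\calU\})\big\}\Big\}.
\end{equation}
\end{lemma}

The next lemma gives bounds relative to $\Kp$. The one after it is sharp for large families.

\begin{lemma}\label{lem:small}
Let $\calF$ be a family of $M\ge2$ swaps of $\calU$. Either $\calF$ contains a separated pair, or all its members share $e$, or all share $f$, or all share $W$. Moreover:
\begin{enumerate}
\item[(a)] If $\calF$ contains a separated pair, then $\Gamma(\calU,\calF)\ge2\Kp$.
\item[(b)] If $M\ge3$ and all members share $e$, or all share $f$, then $\Gamma(\calU,\calF)\ge\frac{2M}{M+1}\Kp$.
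\item[(c)] If all members share $W$, then $W$ is a path and each $f$ extends it at one of its ends. In this case $\calF$ covers at most $2\deg\calU$ nodes, and $\Gamma(\calU,\calF)\ge(1+\sqrt{1-\rho^2})\Kp$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:large}
There is $A_\rho<\infty$, depending only on $\rho$, such that $\Gamma_m(\calU)\ge\Ks-A_\rho(\deg\calU)/m$ for every $\calU\in\frakT^p$ and every $m<p$.
\end{lemma}

These bounds involve the degree of the estimated tree, whereas our hypothesis concerns the true tree. The following lemma connects the two.

\begin{lemma}\label{lem:degree}
There is $B_\rho<\infty$, depending only on $\rho$, such that the following hold when the true tree $\calT$ lies in $\frakT^p_d$.
\begin{enumerate}
\item[(a)] If $\deg\calU>2d$, then $K(\{\hT_0=\calU\})\ge2\alpha\Kp$.
\item[(b)] If $\deg\calU>B_\rho d$, then $K(\{\hT_0=\calU\})\ge\alpha\Ks$.
\end{enumerate}
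\end{lemma}

A family that covers more than $m\ge6$ nodes has $M\ge2$ members. If they all share $e$ or all share $f$, then $2M+2>m$, so $M\ge\lfloor m/2\rfloor\ge3$. Lemma~\ref{lem:small} therefore gives $\Gamma_m(\calU)\ge g\Kp$ for every $\calU$, and Theorem~\ref{thm:all}(a) follows from \eqref{eq:reduce}.

Now assume \eqref{eq:tuning} and put $x=p/d\ge82$. Then $m\ge9d\ge18$, so $g_m\ge1.8$. If $\deg\calU\le2d$, a family as in Lemma~\ref{lem:small}(c) covers at most $4d\le m$ nodes. Hence $\Gamma_m(\calU)\ge1.8\Kp$ for such $\calU$. All other $\calU$ are handled by Lemma~\ref{lem:degree}(a). Since $(1-\alpha)p/m\ge\frac16\log x$, we obtain
\[
\Ka(\calT,\rho)\ge\min\{1.8\alpha,\ \alpha+\tfrac16\log x\}\,\Kp .
\]
The function $x^{-1/2}\log x$ decreases for $x\ge82$, so $\alpha\ge0.918$. Also $\frac16\log x\ge0.734$. Both terms in the minimum thus exceed $1.65$, which proves Theorem~\ref{thm:main}(a).

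Similarly, Lemmas~\ref{lem:reduce}, \ref{lem:large}, and \ref{lem:degree}(b) give
\[
\Ka(\calT,\rho)\ge\min\big\{\tfrac16(\log x)\Kp,\ \alpha(\Ks-A_\rho B_\rho d/m)\big\}.
\]
As $d/m\le2x^{-1/2}$, the second term is at least $\Ks-C_\rho x^{-1/2}\log x$ for a suitable $C_\rho$. The first is at least $\Ks$ when $x\ge\exp(6\Ks/\Kp)$. On the remaining bounded range of $x$, enlarging $C_\rho$ makes the claimed bound nonpositive. This proves Theorem~\ref{thm:main}(b).\qed

\subsection{Proofs of Theorem~\ref{thm:converse} and Theorem~\ref{thm:all}(b)}
Call a set of $L\ge2$ distinct trees $\calT_1,\dots,\calT_L$ a \emph{$c$-ensemble} if, for each nonempty $S\subseteq[p]$, there is a distribution $Q_S$ on $\{\pm1\}^S$ with
\[
\sum_{i=1}^LD(Q_S\|P_{\calT_i,S})\le c|S|.
\]
The $Q_S$ need not be marginals of a single distribution.

\begin{lemma}\label{lem:change}
For every $c$-ensemble and every active algorithm,
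\[
\max_i\bbP_{\calT_i}(\hT(n)\ne\calT_i)\ge\tfrac14\exp\big(-cnp/(L-1)\big).
\]
\end{lemma}

\begin{lemma}\label{lem:ens}
Let $p\ge4$.
\begin{enumerate}
\item[(a)] If $\rho^2\le1/2$, there is an $I(\rho)$-ensemble of $p$ trees in $\frakT^p_2$.
\item[(b)] There is a $\Kl(\rho)$-ensemble of $p-1$ trees in $\frakT^p_3$.
\item[(c)] There is an $[I(\rho^2)+\psi(\lambda)-\lambda\rho^3]$-ensemble of $p-2$ trees in $\frakT^p$.
\end{enumerate}
\end{lemma}

For Theorem~\ref{thm:converse}, apply Lemma~\ref{lem:change} to ensemble (a) if $\rho\le\rho_c$, which is allowed because $\rho_c^2<0.36$. Apply it to ensemble (b) otherwise. Ensemble (c) gives Theorem~\ref{thm:all}(b).\qed

\section{Concluding Remarks and Future Work}\label{sec:concl}
For large homogeneous Ising trees of sublinear degree, the optimal worst-case active exponent is $\min\{I,\Kl\}$, and one round of resampling attains it. When correlations are weak, the limiting obstacle is a spurious long cycle. When they are strong, it is a local mistake.

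We have not determined the optimal exponent at a fixed $p$. Our bounds differ by a term of order $\sqrt{d/p}\log(p/d)$, and the constant $C_\rho$ produced by the proof is large. We have also not determined the limit for trees of unrestricted degree. Theorem~\ref{thm:all}(b) shows that it can be smaller than $\Ks$.

\section{Appendices}\label{sec:app}
\subsection{Proof of Proposition~\ref{prop:K}}
(a) The difference $I-\Kl=\lambda\rho^2-\psi(\lambda)$ vanishes at $\lambda=0$. Its derivative in $\lambda$ is $\rho(1-\rho)(2\lambda(1+\rho)-1)$, so it first decreases and then increases. At $\rho=0.6$ it equals $0.36\log2-\log(5/4)>0$.

(b) Let $t=\tanh(\lambda/2)=\rho/(1+\sqrt{1-\rho^2})$. Then
\begin{equation}\label{eq:t}
1-h=\frac{1+\rho t^2}{1+t^2},\qquad \frac{\cosh^2(\lambda/2)}{\cosh\lambda}=\frac1{1+t^2},\qquad \rho-t=t(1-\rho t).
\end{equation}
In particular $\Kp\le(1-\rho)t^2$. From $t\le\lambda/2$ and $t\le\rho$ we get $\Kp\le\Kl/2$. From $t^2\le\rho^2/(4(1-\rho^2))$ we get $\Kp\le\rho^2/4\le I/2$. As $\rho\to0$, $\Kp\sim\rho^2/4$ and $I\sim\rho^2/2$. As $\rho\to1$, $\Kp\sim\theta$ and $\Kl\sim2\lambda\theta$.

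(c) Concavity gives $\tanh y\ge\rho y/\lambda$ on $[0,\lambda]$. Hence
\[
J=\int_{\lambda\rho^2}^\lambda\tanh y\,dy\ge\tfrac12(1+\rho)(1+\rho^2)\Kl,
\]
which exceeds $\Kl$ for $\rho\ge0.55$. For $\rho\le0.55$, use \eqref{eq:series} and $\psi(y)\le y^2/2$ to get
\[
J-I=2\psi(\lambda)-\lambda\rho-\psi(\lambda\rho^2)\ge\rho^4\Big(\frac16+\frac{2\rho^2}{15}-\frac{\lambda^2}2\Big).
\]
The bracket decreases in $\rho$. It is positive at $\rho=0.55$, where $\lambda<0.62$.\qed

\subsection{Proofs of the Lemmas in Section~\ref{sec:overview}}
\subsubsection{Additional Definition and Results}
We record three elementary facts. First, for a single swap of $\calU$, \eqref{eq:mgf} gives
\begin{equation}\label{eq:single}
\bbE_\calU\exp\big(\tfrac\lambda2(X_e-X_f)\big)=1-\tfrac12(1-\rho^{|W|})(1-1/\cosh\lambda)\le1-h.
\end{equation}
Second, for distinct $f_1,\dots,f_k\in\calU$, $0\le s\le\lambda$, and any function $F$ of $X$,
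\begin{equation}\label{eq:tilt}
\bbE_\calU\Big[F\exp\Big(-s\sum_iX_{f_i}\Big)\Big]=\Big(\frac{\cosh(\lambda-s)}{\cosh\lambda}\Big)^k\,\tilde\bbE[F].
\end{equation}
Under $\tilde\bbE$ the edge variables of $\calU$ are still independent, the $X_{f_i}$ have mean $\tanh(\lambda-s)$, and the others have mean $\rho$. Third, Hoeffding's lemma \cite{Hoe} states that $\bbE\exp(s(Z-\bbE Z))\le\exp(2s^2)$ whenever $|Z|\le2$.

Long paths may overlap heavily, so we cannot always find many that are edge-disjoint. The following weaker notion is enough.

\begin{definition}[Staircase]
A sequence of paths in a tree is a \emph{staircase} if each path has an interior node that lies on none of the earlier paths.
\end{definition}
Each path in a staircase has at least two edges that belong to no earlier path, namely the two edges at that node.

\begin{lemma}\label{lem:stair}
Let $\mathcal P$ be a set of paths, each with at least two edges, in a tree of maximal degree at most $\delta$. Suppose that $\mathcal P$ contains no staircase of $k$ paths. Then:
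\begin{enumerate}
\item[(a)] there are fewer than $k$ members of $\mathcal P$ that together contain every interior node of every member;
\item[(b)] at most $4\delta k^2$ nodes are ends of members of $\mathcal P$.
\end{enumerate}
\end{lemma}
\begin{proof}
A longest staircase cannot be extended, so its members satisfy (a).

For (b), call a node $v$ a \emph{pivot} if it is next to an end on some path $\pi_v\in\mathcal P$. Every end is adjacent to a pivot, and pivots are interior nodes. By (a), it suffices to show that any path $v_0v_1\cdots v_\ell$ contains at most $4k$ pivots.

Let $v_a$ be a pivot. Two paths in a tree intersect in a path, so $\{b:v_b\text{ lies on }\pi_{v_a}\}$ is an interval containing $a$. It cannot contain both $a-2$ and $a+2$, because $v_a$ is next to an end of $\pi_{v_a}$. It therefore lies in $(-\infty,a+1]$ or in $[a-1,\infty)$. Divide the pivots into four classes according to this alternative and the parity of $a$. Order a class by increasing $a$ in the first alternative and by decreasing $a$ in the second. Then $v_a$ lies on none of the earlier paths of its class. So the paths of each class form a staircase, and each class has fewer than $k$ members.
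\end{proof}

\begin{lemma}\label{lem:three}
There is an integer $k_0$, depending only on $\rho$, with the following property. If $\calF$ contains $k_0$ swaps of $\calU$ of length at least $3$ whose paths form a staircase, then $\Gamma(\calU,\calF)\ge\Ks$.
\end{lemma}
\begin{proof}
Let $(e_i,f_i)$, $i\in[k]$, be such swaps, and put $Z_i=X_{e_i}-X_{f_i}$. Let $\mu_i$ be the conditional mean of $Z_i$ under $P_\calU$, given the edge variables on the first $i-1$ paths. Call an edge of the $i$th path \emph{old} if it belongs to an earlier path, and \emph{new} otherwise. Let $a\ge2$ be the number of new edges, and let $V$ be the product of the variables on the old edges other than $f_i$. There are three cases.
\begin{itemize}
\item If $f_i$ is old, then $\mu_i=X_{f_i}(\rho^aV-1)$. Conditioning on $V$ and using \eqref{eq:mgf} gives $\bbE\exp(\lambda\mu_i)=\cosh(\lambda\rho^a)/\cosh\lambda\le\exp(-J)$.
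\item If $f_i$ is new and $a\ge3$, then $\lambda\mu_i=\lambda(\rho^aV-\rho)\le-(1+\rho)\Kl$.
\item If $f_i$ is new and $a=2$, there is at least one old edge, so $\Pr(V=-1)\ge\theta$. Since $\mu_i=\rho^2V-\rho$, we get $\bbE\exp(\lambda\mu_i)\le\exp(-\Kl)\,[1-\theta+\theta\exp(-2\lambda\rho^2)]$.
\end{itemize}
By Proposition~\ref{prop:K}(c), there is thus $K'>\Ks$, depending only on $\rho$, such that $\bbE\exp(\lambda\mu_i)\le\exp(-K')$ in every case.

Let $\bar Z$ and $\bar\mu$ denote averages over $i\in[k]$. Convexity gives $\bbE\exp(\lambda\bar\mu)\le\exp(-K')$. The $Z_i-\mu_i$ are martingale differences, so Hoeffding's lemma gives $\bbE\exp(s(\bar Z-\bar\mu))\le\exp(2s^2/k)$. Fix $\beta\in(\Ks/K',1)$ and give each swap weight $\beta/k$. By H\"older's inequality,
\[
\Phi=\bbE\exp(\beta\lambda\bar Z)
\le\big[\bbE\exp(\lambda\bar\mu)\big]^{\beta}\Big[\bbE\exp\Big(\frac{\beta\lambda}{1-\beta}(\bar Z-\bar\mu)\Big)\Big]^{1-\beta}
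\le\exp\Big(-\beta K'+\frac{2\beta^2\lambda^2}{(1-\beta)k}\Big).
\]
This is at most $\exp(-\Ks)$ once $k$ is large in terms of $\rho$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:reduce}}
Generate $n_1+n_2$ i.i.d.\ full vectors, and reveal only the coordinates in $S$ of the last $n_2$. The numbers $n_1$ and $n_2$ are deterministic. Let $E_{\rm miss}$ be the event that $\calT\triangle\hT_0\not\subseteq\binom S2$.

\emph{Errors outside $E_{\rm miss}$.} Here $\calT$ is a candidate in Step~5. If the output $\hT$ differs from $\calT$, symmetric exchange yields a swap $(e,f)$ of $\calT$ with $e,f\in\binom S2$ such that $\hT-e+f$ is also a candidate. Hence $\hrho_e(n_1+n_2)\ge\hrho_f(n_1+n_2)$. By \eqref{eq:single}, Markov's inequality, and a union bound over all swaps of $\calT$, this has probability at most $p^3\exp(-(n_1+n_2)\Kp)$. This gives the first term of \eqref{eq:reduce}.

\emph{The event $E_{\rm miss}$.} The swaps of $\hT_0$ cover all $p>m$ nodes, so some swap lies outside the segment chosen in Step~3. Let $\Delta$ be the margin of the first such swap, and let $\hat\calF$ consist of that swap and the segment. Then $\hat\calF$ covers more than $m$ nodes, and all its margins lie in $[0,\Delta]$.

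Write $w_e=\hrho_e(n_1)$ and $w(\calU)=\sum_{e\in\calU}w_e$. On $E_{\rm miss}$, apply symmetric exchange to an element of $\calT\triangle\hT_0$ outside $\binom S2$. We obtain a swap $(e,f)$ of $\hT_0$, not in the segment, such that $\calT-e+f$ is a tree. Therefore
\[
w(\hT_0)\ge w(\calT-e+f)=w(\calT)+w_f-w_e\ge w(\calT)+\Delta .
\]
Fix possible values $\calU$ and $\calF$ of $\hT_0$ and $\hat\calF$, and let $q$ attain the maximum in \eqref{eq:Gamma}. On the event $E=E_{\rm miss}\cap\{\hT_0=\calU,\hat\calF=\calF\}$, the likelihood ratio of the first $n_1$ samples satisfies
\[
\frac{dP_\calT^{\otimes n_1}}{dP_\calU^{\otimes n_1}}=\exp\big(\lambda n_1(w(\calT)-w(\calU))\big)\le\exp(-\lambda n_1\Delta)\le\exp\Big(\lambda n_1\sum_{(e,f)\in\calF}q_{e,f}(w_e-w_f)\Big).
\]
Integrating with respect to $P_\calU^{\otimes n_1}$ gives $\bbP_\calT(E)\le\Phi(q)^{n_1}\le\exp(-n_1\Gamma_m(\calU))$. We also have $\bbP_\calT(E)\le\bbP_\calT(\hT_0=\calU)$. The number of pairs $(\calU,\calF)$ does not depend on $n$, so summing over them gives the second term of \eqref{eq:reduce}.\qed

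\subsubsection{Proof of Lemma~\ref{lem:small}}
Suppose that $\calF$ has no separated pair. Assume first that two members $(e,f_1)$ and $(e,f_2)$ share $e$. Their remainders $W_1,W_2$ differ, and $f_1\in W_2$ and $f_2\in W_1$. A member $(e_3,f_3)$ with $e_3\ne e$ would have to share $f$ with one of them and $W$ with the other. This would give $f_3\in W_3$, which is impossible. So all members share $e$.

Assume next that no two members share $e$, and that two members have different $f$. These two share $W$. Any other member differs in $f$ from at least one of them, and so has the same $W$. This proves the classification.

By Bernoulli's inequality, $\Phi\le1-\gamma h$ with $\gamma\ge1$ implies $-\log\Phi\ge\gamma\Kp$. We use this in (b) and (c).

\medskip\noindent\emph{(a) A separated pair.} Give each of the two swaps weight $1/2$, and let $t=\tanh(\lambda/2)$. By \eqref{eq:tilt} and \eqref{eq:t},
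\[
\Phi=\frac{1+\Sigma}{(1+t^2)^2},\qquad\text{where }\Sigma=t\,\tilde\bbE X_{e_1}+t\,\tilde\bbE X_{e_2}+t^2\,\tilde\bbE X_{e_1}X_{e_2},
\]
and $X_{f_1},X_{f_2}$ have mean $t$ under $\tilde\bbE$. To obtain $\Phi\le(1-h)^2$, we must show that $\Sigma\le2\rho t^2+\rho^2t^4$.

If $f_1\notin W_2$ and $f_2\notin W_1$, then $\Sigma=t^2(\rho^{|W_1|}+\rho^{|W_2|})+t^4\rho^{|W_1\triangle W_2|}$, where $W_1\ne W_2$. When both remainders are single edges, this equals the required bound. Otherwise it is at most $t^2(\rho+\rho^2)+t^4\rho$, which is below the bound by $t^2\rho(1-\rho)(1-t^2)$.

If $f_2\in W_1$ and $f_1\notin W_2$ (the reverse case is symmetric), put $R=W_1\setminus\{f_2\}$. Then
\[
\Sigma=t^2\rho^{|W_2|}+t^3\big(\rho^{|R|}+\rho^{|R\triangle W_2|}\big),
\]
and $R$ and $R\triangle W_2$ are not both empty. If $f_2\in W_1$ and $f_1\in W_2$, put $R_i=W_i\setminus\{f_1,f_2\}$. Then
\[
\Sigma=t^2\rho^{|R_1\triangle R_2|}+t^3\big(\rho^{|R_1|}+\rho^{|R_2|}\big),
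\]
and $R_1\ne R_2$ because $e_1\ne e_2$. In both cases $\Sigma\le\rho t^2+(1+\rho)t^3$. By the last identity in \eqref{eq:t}, this is below the required bound by $t^3(1-\rho)(1-\rho t)$.

\medskip\noindent\emph{(b) A common $f$.} Give each swap weight $1/L$, where $L=M+1$. Put $W_0=\emptyset$ and $V=\frac1L\sum_{i=0}^MX_{W_i}$. Then $V$ is independent of $X_f$, and
\[
\Phi=\bbE\exp(\lambda X_f(V-1))=\bbE\cosh(\lambda V)/\cosh\lambda .
\]
The $W_i$ are distinct, so $\bbE X_{W_i}X_{W_j}\le\rho$ for $i\ne j$. Hence $\bbE[1-V^2]\ge2\theta M/L$. Since $|V|\le1$, the power series of $\cosh$ gives $\cosh(\lambda V)\le\cosh\lambda-(1-V^2)(\cosh\lambda-1)$. It follows that $\Phi\le1-2hM/L$.

\medskip\noindent\emph{(b) A common $e$.} Use the same weights. Put $f_0=e$, $\calU_0=\calU$, and $\calU_i=\calU+e-f_i$ for $i\in[M]$. By \eqref{eq:model}, $P_{\calU_i}(x)=c(x)\exp(-\lambda x_{f_i})$ for a positive function $c$ that does not depend on $i$. With $u=u(x)=\frac1L\sum_{i=0}^Mx_{f_i}$, we have
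\[
\Phi=\sum_xc(x)\exp(-\lambda u),\qquad 1=\frac1L\sum_{i=0}^M\sum_xP_{\calU_i}(x)=\sum_xc(x)(\cosh\lambda-u\sinh\lambda).
\]
The ratio $[\cosh\lambda-u\sinh\lambda-\exp(-\lambda u)]/(1-u^2)$ is the second divided difference of $y\mapsto\exp(-\lambda y)$ at $-1,1,u$. It decreases in $u$ because the third derivative is negative. It is therefore at least its limit at $u=1$, which is $\kappa=(\sinh\lambda-\lambda\exp(-\lambda))/2$. Consequently
\[
1-\Phi\ge\kappa\sum_xc(x)(1-u^2)=\frac{2\kappa}{L^2}\sum_{i\ne j}\ \sum_{x:\,x_{f_i}\ne x_{f_j}}c(x),
\]
where the outer sum is over ordered pairs.

Let $\ell\ge M\ge3$ be the common length of the swaps. The condition $x_{f_i}\ne x_{f_j}$ says that the product over the other $\ell-1$ edges of the cycle in $\calU+e$ is $-1$. Under this condition $c(x)=P_{\calU_i}(x)\exp(-\lambda x_{f_j})$. By independence and \eqref{eq:mgf}, each inner sum equals $(1-\rho^{\ell-1})/(2\cosh\lambda)$, which is at least $\theta(1+\rho)/\cosh\lambda$. So $1-\Phi\ge2hM/L$ will follow from $(1+\rho)\kappa\ge\cosh\lambda-1$. Multiplied by $2\cosh\lambda$, this inequality reads
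\[
2\cosh\lambda-\tfrac12\exp(-2\lambda)-\lambda-\tfrac32\ge0 .
\]
It holds because $2\cosh\lambda\ge2+\lambda^2$ and $\exp(-2\lambda)\le1-2\lambda+2\lambda^2$.

\medskip\noindent\emph{(c) A common $W$.} If $W$ had two components, only one edge of $\calU$ could join them, contradicting $M\ge2$. So $W$ is a path, with ends $a$ and $b$, and each $f$ extends it. Every covered node is $a$, $b$, or a neighbor of one of them that is not on $W$. There are at most $2\deg\calU$ such nodes. Giving weight $1/2$ to each of two members yields
\[
\Phi=1-\tfrac12(1-\rho^{|W|})(1-\cosh^{-2}\lambda)\le1-\theta\rho^2=1-\big(1+\sqrt{1-\rho^2}\big)h .
\]
This completes the proof.\qed

\subsubsection{Proof of Lemma~\ref{lem:large}}
Let $\delta=\deg\calU$, let $k\ge1$ be an integer, and let $k_0$ be as in Lemma~\ref{lem:three}. We consider three configurations that a family $\calF$ may contain.

\emph{(i) There are $k$ swaps of length $2$ with edge-disjoint paths.} Their variables $X_e-X_f$ are independent, with mean $-\rho(1-\rho)$. With weights $1/k$, Hoeffding's lemma gives $\Gamma(\calU,\calF)\ge\Kl-2\lambda^2/k$.

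\emph{(ii) There are $k_0$ swaps of length at least $3$ whose paths form a staircase.} Then $\Gamma(\calU,\calF)\ge\Ks$ by Lemma~\ref{lem:three}.

\emph{(iii) There are $k$ swaps $(e_i,f_i)$ of length at least $k$ with distinct $f_i$.} Use weights $1/k$ and apply \eqref{eq:tilt} with $s=\lambda/k$. Under $\tilde\bbE$ all edge means lie in $[0,\rho]$, so $\tilde\bbE X_{e_i}\le\rho^k$. By convexity,
\[
\tilde\bbE\exp\Big(\frac\lambda k\sum_iX_{e_i}\Big)\le\max_i\tilde\bbE\exp(\lambda X_{e_i})\le(1+\rho^{k+1})\cosh\lambda .
\]
Since $\psi''\le1$, we have $k[\psi(\lambda)-\psi(\lambda-\lambda/k)]\ge\lambda\rho-\lambda^2/(2k)$. Therefore $\Gamma(\calU,\calF)\ge I-\lambda^2/(2k)-\rho^{k+1}$.

Suppose now that $\calF$ contains none of these configurations. We count the nodes that it covers.
\begin{itemize}
\item Choose a maximal edge-disjoint collection among the paths of the swaps of length $2$. It has fewer than $k$ members, and every other such path shares an edge with one of them. So the swaps of length $2$ cover at most $3\delta k$ nodes.
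\item By Lemma~\ref{lem:stair}(b), the pairs $e$ of the swaps of length at least $3$ contain at most $4\delta k_0^2$ nodes.
\item The swaps of length at least $k$ have fewer than $k$ distinct edges $f$. These contain at most $2k$ nodes.
\item Any remaining covered node is interior to the path of a swap of length between $3$ and $k-1$. By Lemma~\ref{lem:stair}(a), applied to these paths, there are at most $k_0k$ such nodes.
\end{itemize}
The total is at most $A'\delta k$, where $A'=4k_0^2+k_0+5$. Hence, if $A'\delta k\le m$, every family that covers more than $m$ nodes contains one of (i)--(iii). Using $k\rho^k\le1/(1-\rho)$, we get
\[
\Gamma_m(\calU)\ge\Ks-\frac1k\Big(2\lambda^2+\frac1{1-\rho}\Big).
\]
If $m\ge A'\delta$, take $k=\lfloor m/(A'\delta)\rfloor\ge m/(2A'\delta)$. If $m<A'\delta$, the lemma holds for any $A_\rho\ge A'\Ks$, because $\Gamma_m\ge0$.\qed

\subsubsection{Proof of Lemma~\ref{lem:degree}}
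(a) Let $\calF$ be the family of swaps $(e,f)$ of $\calT$ such that $e\in\calU\setminus\calT$, $f\in\calT\setminus\calU$, and $\calU-e+f$ is a tree. By symmetric exchange, every element of $\calT\triangle\calU$ occurs in a member of $\calF$. On $\{\hT_0=\calU\}$, all members satisfy $\hrho_e(n_1)\ge\hrho_f(n_1)$. Markov's inequality then gives
\[
\bbP_\calT(\hT_0=\calU)\le\exp(-n_1\Gamma(\calT,\calF)).
\]
If all members share $e$ or all share $f$, then $|\calU\setminus\calT|=1$ and $\deg\calU\le d+1$. If there are at least two members and all share $W$, Lemma~\ref{lem:small}(c) shows that each edge of $\calU\setminus\calT$ joins one end of $W$ to a $\calT$-neighbor, not on $W$, of the other end. Then $\deg\calU\le2d$. So if $\deg\calU>2d$, the family $\calF$ contains a separated pair, and Lemma~\ref{lem:small}(a) applies.

(b) Let $\mathrm{BC}(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. As $\hT_0$ maximizes the likelihood, $\bbP_\calT(\hT_0=\calU)\le\mathrm{BC}(P_\calT,P_\calU)^{n_1}$. Let $b<1$ be the largest value of $\mathrm{BC}$ between a $\pm1$ variable with mean $\rho$ and one with mean in $[-\rho^2,\rho^2]$. Choose an integer $j$ with $b^j\le\exp(-\Ks)$, and put $B_\rho=1+4j^2$.

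If $\deg\calU>B_\rho d$, the edges of $\calU\setminus\calT$ contain more than $4dj^2$ nodes. By Lemma~\ref{lem:stair}(b), there are $e_1,\dots,e_j\in\calU\setminus\calT$ whose paths in $\calT$ form a staircase. Under $P_\calU$, the $X_{e_i}$ are i.i.d.\ with mean $\rho$. Under $P_\calT$, the conditional mean of $X_{e_i}$ given its predecessors lies in $[-\rho^2,\rho^2]$, since its path has at least two edges on no earlier path. Summing out these variables from last to first shows that their two joint laws have $\mathrm{BC}\le b^j$. By the Cauchy--Schwarz inequality, applying a function to the observations cannot decrease $\mathrm{BC}$. Hence $\mathrm{BC}(P_\calT,P_\calU)\le b^j\le\exp(-\Ks)$.\qed

\subsubsection{Proof of Lemma~\ref{lem:change}}
Let $\bbQ$ be the law of the run of the algorithm when each query $S$ is answered by a fresh draw from $Q_S$. By the chain rule and the budget constraint,
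\[
\sum_{i=1}^LD(\bbQ\|\bbP_{\calT_i})=\bbE_\bbQ\sum_t\sum_{i=1}^LD(Q_{S_t}\|P_{\calT_i,S_t})\le cnp .
\]
Let $\varepsilon$ be the largest of the $L$ error probabilities. Data processing gives
\[
D(\bbQ\|\bbP_{\calT_i})\ge\bbQ(\hT(n)\ne\calT_i)\log(1/\varepsilon)-\log2 .
\]
The trees are distinct, so $\sum_i\bbQ(\hT(n)\ne\calT_i)\ge L-1$. Thus $(L-1)\log(1/\varepsilon)\le cnp+L\log2$. The lemma follows because $L/(L-1)\le2$.\qed

\subsubsection{Proof of Lemma~\ref{lem:ens}}
\emph{(a) Cutting a cycle.} Let $\calT_i$ be a fixed cycle on $[p]$ with its $i$th edge removed. If $|S|=1$, all the marginals are uniform, and we take $Q_S$ uniform. Otherwise $S$ cuts the cycle into $r=|S|$ arcs, of lengths $\ell_1,\dots,\ell_r$. Let $y_j$ be the product of the two variables at the ends of arc $j$. Put $\tanh\lambda_j=\rho^{\ell_j}$ and $\omega_j=\ell_j/p$. If edge $i$ lies in arc $j(i)$, then
\[
P_{\calT_i,S}=2^{-r}\prod_{j\ne j(i)}\exp\big(\lambda_jy_j-\psi(\lambda_j)\big).
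\]
Take $Q_S=Z^{-1}\prod_iP_{\calT_i,S}^{1/p}$, where $Z$ is the normalizing constant. Then $\sum_iD(Q_S\|P_{\calT_i,S})=-p\log Z$. With $a_j=(1-\omega_j)\lambda_j$, expanding $\exp(a_jy_j)=\cosh a_j+y_j\sinh a_j$ gives
\[
Z=\Big(\prod_j\cosh a_j+\prod_j\sinh a_j\Big)\exp\Big(-\sum_j(1-\omega_j)\psi(\lambda_j)\Big).
\]
Drop the second product, and use the convexity bound $\psi(a_j)\ge\psi(\lambda_j)-\omega_j\lambda_j\tanh\lambda_j$. This yields
\[
-p\log Z\le p\sum_j\big[(1-\omega_j)\psi(\lambda_j)-\psi(a_j)\big]\le\sum_j\ell_jI(\rho^{\ell_j}).
\]
By \eqref{eq:series} and $\rho^2\le1/2$, we have $\ell I(\rho^\ell)\le\ell\rho^{2(\ell-1)}I(\rho)\le I(\rho)$ for every integer $\ell\ge1$. So the sum is at most $|S|I(\rho)$.

\medskip\noindent\emph{(b) Sliding an edge.} Let $\calT_1$ be the path $1-2-\cdots-p$. For $2\le i\le p-1$, obtain $\calT_i$ from $\calT_1$ by replacing $\{i,i+1\}$ with $\{i-1,i+1\}$. Take $Q_S=P_{\calT_1,S}$ and write $\delta_i(S)=D(Q_S\|P_{\calT_i,S})$. Then $\delta_1=0$, and we also set $\delta_p=0$. Each $\delta_i$ is nondecreasing in $S$, so \eqref{eq:model} gives $\delta_i(S)\le\lambda(\rho-\rho^2)=\Kl$. Moreover $\delta_i(S)=0$ if $i<\min S$ or $i>\max S$. It therefore suffices to prove, for consecutive elements $a<b$ of $S$, that
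\begin{equation}\label{eq:gap}
\sum_{a<i\le b}\delta_i(S)\le\Kl .
\end{equation}
This is clear if $b=a+1$, so let $k=b-a-1\ge1$. We use $\rho^2(1-\rho)\le\Kl$ and the Taylor bound
\[
\kl(y,z)\le\frac{(y-z)^2}{2(1-\max\{y,z\}^2)},\qquad y,z\in[0,1),
\]
which follows from $\partial_y^2\,\kl(y,z)=1/(1-y^2)$.

For $a<i<b$, node $i$ is an unobserved leaf of $\calT_i$. Both marginals on $S$ are then Markov chains, and they differ only in the transition from $a$ to $b$. Thus
\begin{equation}\label{eq:inner}
\sum_{a<i<b}\delta_i(S)=k\,\kl(\rho^{k+1},\rho^k)\le\frac{k(1-\rho)^2}{2(\rho^{-2k}-1)}\le\frac{(1-\rho)^2}{2(\rho^{-2}-1)}\le\frac{\Kl}{2(1+\rho)} .
\end{equation}
Next suppose that $b<p$. Since $b-1\notin S$, we have $\delta_b(S)\le\delta_b([p]\setminus\{b-1\})$. On this larger set the two laws differ only in the conditional law of $X_{b+1}$ given the observed variables before it. Under $\calT_1$, the conditional mean of $X_bX_{b+1}$ is $\rho$. Under $\calT_b$, it is $\rho\,\bbE[X_{b-1}X_b\mid X_{b-2},X_b]$. This equals $2\rho^2/(1+\rho^2)$ if $X_{b-2}=X_b$, and $0$ otherwise. The Taylor bound and the inequality $I(\rho)\le\lambda\rho/2$ from \eqref{eq:series} give
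\begin{equation}\label{eq:end}
\delta_b(S)\le\frac{1+\rho^2}2\,\kl\Big(\rho,\frac{2\rho^2}{1+\rho^2}\Big)+\frac{1-\rho^2}2I(\rho)\le\Big[\frac{(1-\rho)^2}{4(1+\rho)}+\frac{1+\rho}4\Big]\Kl .
\end{equation}
This bound holds trivially for $b=p$. The right sides of \eqref{eq:inner} and \eqref{eq:end} add up to $\frac{2+\rho^2}{2+2\rho}\Kl\le\Kl$, which proves \eqref{eq:gap}.

\medskip\noindent\emph{(c) Attaching a node to a star.} Start with the star on $[p-1]$ centered at $1$. For $2\le i\le p-1$, obtain $\calT_i$ by adding the edge $\{i,p\}$. Let $Q$ be the model in which $p$ is instead joined to $1$ by an edge of correlation $\rho^2$, and let $Q_S$ be its marginal. If $i\notin S$, then $Q_S=P_{\calT_i,S}$. If $i\in S$, then
\[
D(Q_S\|P_{\calT_i,S})\le D(Q\|P_{\calT_i})=\bbE_Q\big[\log(1+\rho^2X_1X_p)-\lambda X_iX_p+\psi(\lambda)\big]=I(\rho^2)-\lambda\rho^3+\psi(\lambda).
\]
Summing over $i$ completes the proof.\qed

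\begin{thebibliography}{TATW11}
\bibitem[Bli01]{Bli} V.~M. Blinovsky. Error probability exponent of list decoding at low rates. \emph{Problems of Information Transmission}, 37(4), 2001.
\bibitem[Bru69]{Bru} R.~A. Brualdi. Comments on bases in dependence structures. \emph{Bull. Austral. Math. Soc.}, 1, 1969.
\bibitem[CGL16]{CGL} L.~Chen, A.~Gupta, and J.~Li. Pure exploration of multi-armed bandit under matroid constraints. arXiv:1605.07162, 2016.
\bibitem[Che59]{Che} H.~Chernoff. Sequential design of experiments. \emph{Ann. Math. Statist.}, 30(3), 1959.
\bibitem[CL68]{CL} C.~K. Chow and C.~N. Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Trans. Inform. Theory}, 14(3), 1968.
\bibitem[Deg23]{Deg} R.~Degenne. On the existence of a complexity in fixed budget bandit identification. arXiv:2303.09468, 2023.
\bibitem[DSBP16]{DSBP} G.~Dasarathy, A.~Singh, M.-F. Balcan, and J.~H. Park. Active learning algorithms for graphical model selection. In \emph{AISTATS}, 2016.
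\bibitem[For68]{For} G.~D. Forney, Jr. Exponential error bounds for erasure, list, and decision feedback schemes. \emph{IEEE Trans. Inform. Theory}, 14(2), 1968.
\bibitem[Gab77]{Gab} H.~N. Gabow. Two algorithms for generating weighted spanning trees in order. \emph{SIAM J. Comput.}, 6(1), 1977.
\bibitem[Hoe63]{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[KTH22]{KTH} J.~Komiyama, T.~Tsuchiya, and J.~Honda. Minimax optimal algorithms for fixed-budget best arm identification. arXiv:2206.04646, 2022.
\bibitem[LJ16]{LJ} A.~Lalitha and T.~Javidi. Reliability of sequential hypothesis testing can be achieved by an almost-fixed-length test. arXiv:1605.04851, 2016.
\bibitem[NJ12]{NJ} M.~Naghshvar and T.~Javidi. Sequentiality and adaptivity gains in active hypothesis testing. arXiv:1211.2291, 2012.
\bibitem[SC17]{SC} J.~Scarlett and V.~Cevher. Lower bounds on active learning for graphical model selection. In \emph{AISTATS}, 2017. arXiv:1607.02413.
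\bibitem[TATW11]{TATW} V.~Y.~F. Tan, A.~Anandkumar, L.~Tong, and A.~S. Willsky. A large-deviation analysis of the maximum-likelihood learning of Markov tree structures. \emph{IEEE Trans. Inform. Theory}, 57(3), 2011.
\bibitem[TTZ20]{TTZ} A.~Tandon, V.~Y.~F. Tan, and S.~Zhu. Exact asymptotics for learning tree-structured graphical models with side information: Noiseless and noisy samples. arXiv:2005.04354, 2020.
\bibitem[VNB14]{VNB} D.~Vats, R.~Nowak, and R.~Baraniuk. Active learning for undirected graphical model selection. In \emph{AISTATS}, 2014.
\bibitem[ZTT21]{ZTT} F.~Zhang, A.~Tandon, and V.~Y.~F. Tan. Active-LATHE: An active learning algorithm for boosting the error exponent for learning homogeneous Ising trees. arXiv:2110.14341, 2021.
\end{thebibliography}
\end{document}
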